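# Approximate Interpolation by Two-layer Neural Networks from Vanishing Initialization: An Entropic Viewpoint

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether gradient flow fits the training data when the first layer of a two-layer network starts from vanishingly small random weights. The second layer is fixed with balanced signs, and the activation is smooth with bounded derivatives and $\phi''(0)\neq0$ (e.g. SoftPlus, GELU, SiLU). For arbitrary labels of bounded mean square, and suitably bounded inputs whose outer products are linearly independent, we prove that a wide enough network reaches any prescribed positive training error. The required width and time depend on the initialization scale $\tau$ only through powers of $\log(1/\tau)$, whereas kernel arguments need powers of $1/\tau$. For $n\asymp d$ Gaussian inputs and a smooth convex Lipschitz loss, a width independent of the dimension suffices. For the squared loss we need a large polynomial width. With the logistic loss and polynomially many samples and neurons, the same flow also learns every bounded distribution that a quadratic form separates with margin. The proof rests on a new entropy inequality for escaping saddle points without added noise.

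## 1 Introduction

Neural networks trained by gradient methods routinely fit noisy or random labels (Zhang et al., 2017), and theories of double descent and benign overfitting take this fact as their starting point. It is well understood when the initialization is large enough for the network to behave like its tangent kernel (Jacot et al., 2018; Du et al., 2019; Chizat et al., 2019).

Small initialization leads to different behavior. Ba et al. (2020) trained the first layer of a two-layer network with the number of samples $n$, features $d$ and neurons $h$ growing proportionally. From *vanishing* initialization, gradient flow reaches an approximate stationary point in time $O(\log\log h)$. There the weights have nearly rank one, and the population risk equals that of linear least squares at every proportional width.

However, when $n>d$ and the labels are noisy, this stationary point does not fit the data, although the network has far more parameters than samples. The flow might remain there, stall at a later stationary point, or go on to interpolate. Kernel arguments cannot decide, because the tangent kernel becomes singular as the initialization shrinks. Qualitative theorems on avoiding saddles give no rate, and noiseless gradient descent can need exponential time to pass a sequence of saddles (Du et al., 2017). It is thus unclear whether such networks ever enter the regime that double descent describes.

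In this work we follow the flow past the linear solution. Throughout, the second layer is fixed and balanced, the activation is smooth with $\phi''(0)\ne0$, and the loss is smooth and convex. Our results are as follows.

- For inputs and labels satisfying only norm bounds, a wide enough network makes its residual nearly orthogonal to all quadratic forms (Theorem 3). If the matrices $\boldsymbol x_i\boldsymbol x_i^\top$ are linearly independent, the training error falls below $\epsilon$ (Corollary 4). The initialization scale may be as small as $\exp(-h^{c})$.
- For $n\asymp d$ Gaussian inputs and the logistic or a clipped squared loss, every width above a constant $h_0(\epsilon)$ suffices, and the time is $\sqrt h\,\mathrm{polylog}(h)$. For the exact squared loss and $d\lesssim n\le d^{2-c}$, polynomial width suffices (Corollary 5).
- At this time scale the network is no longer a linear estimator. Under the logistic loss it learns any bounded, quadratically separable distribution with margin, from polynomially many samples (Corollary 6).

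We do not prove that the loss tends to exactly zero at fixed width, and we do not compute the risk after noisy labels have been fitted.

### 1.1 Related Works

**Global Convergence in the Kernel Regime.** Du et al. (2019) and Oymak and Soltanolkotabi (2020) fit arbitrary labels by bounding the least eigenvalue of the tangent kernel, which Montanari and Zhong (2022) characterized at nearly optimal width. For a smooth activation and $n>d$, this eigenvalue vanishes polynomially in $\tau$. Such arguments do not cover the initialization of Ba et al. (2020).

**Small Initialization.** Mean-field convergence theorems concern infinite width and give no polynomial time bound for the noiseless flow (Chizat and Bach, 2018; Petit et al., 2026). Quantitative results assume orthogonal inputs (Boursier et al., 2022) or linearly independent inputs (Chen et al., 2022). In both cases a linear model already fits the data. ReLU networks can fail to interpolate from small initialization at any width (Boursier and Flammarion, 2025). Montanari and Urbani (2025) predict interpolation thresholds using non-rigorous methods. To our knowledge, no earlier result shows that plain gradient flow fits arbitrary labels from vanishing initialization when $n>d$ and the activation is not quadratic.

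**Quadratic Models.** For exactly quadratic activations, both the landscape (Soltanolkotabi et al., 2019) and the dynamics (Li et al., 2018; Martin et al., 2026) have been studied. Bai and Lee (2020) and Nichani et al. (2022) exploit the second-order term of a general activation, using regularization and randomized or perturbed training. We use the same term but leave the algorithm unchanged.

**Saddle Points and Entropy.** Gradient descent almost surely avoids strict saddles (Lee et al., 2016), and does so quickly under added noise (Jin et al., 2017). We show that the randomness of the initialization can serve at every saddle along the path. Tracking the entropy of an optimizer through its Jacobian appears in Duvenaud et al. (2016). Our potential uses the relation between entropy and estimation error of Guo et al. (2005). It is motivated by the links between expansion, dimension and escape in ergodic theory (Kantz and Grassberger, 1985; Ledrappier and Young, 1985).

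## 2 Preliminaries: Two-layer Neural Network

Consider the network

$$f(\boldsymbol x;W)=\frac{\alpha}{h}\sum_{j=1}^h a_j\phi(\langle\boldsymbol x,\boldsymbol w_j\rangle),\qquad a_j\in\{\pm1\},\quad\sum_j a_j=0,\quad 1\le\alpha\le\sqrt h, \tag{1}$$

with $W=[\boldsymbol w_1,\dots,\boldsymbol w_h]\in\mathbb R^{d\times h}$. The choice $\alpha=\sqrt h$ is that of Ba et al. (2020), and a constant $\alpha$ gives mean-field scaling.

The inputs $X=[\boldsymbol x_1,\dots,\boldsymbol x_n]$ are deterministic unless stated otherwise. The labels enter through losses $\ell_i$. We study

$$L(W)=\frac1n\sum_{i=1}^n\ell_i(f(\boldsymbol x_i;W)),\qquad \mathrm dW(t)=-\nabla L(W(t))\,\mathrm dt,\qquad \boldsymbol w_j(0)\overset{\text{i.i.d.}}\sim\mathcal N(0,\tau^2I_d/d). \tag{2}$$

The vanishing initialization of Ba et al. (2020) is $\tau^2=h^{-1-\nu}$ with $\nu>0$. We make three assumptions, with a constant $C_0\ge1$.

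**(A1) Inputs:** $\|\boldsymbol x_i\|_2^2\le C_0d$ and $\|XX^\top/n\|_2\le C_0$.

**(A2) Activation:** $\phi\in C^3$, $|\phi'|,|\phi''|,|\phi'''|\le C_0$, and $|\phi''(0)|\ge1/C_0$.

**(A3) Loss:** $\ell_i\in C^2$, $\ell_i\ge0$, $0\le\ell_i''\le1$, and $\frac1n\sum_i\ell_i(0)\le C_0$.

Constants $C,c>0$ depend only on $C_0$ unless stated otherwise. Write $N=dh$, $\|\boldsymbol q\|_n^2=\frac1n\sum_iq_i^2$ and $\|W\|_h=\|W\|_F/\sqrt h$. Define

$$r_i=-\ell_i'(f(\boldsymbol x_i;W)),\qquad M(\boldsymbol q)=\frac1n\sum_iq_i\boldsymbol x_i\boldsymbol x_i^\top,\qquad \Lambda=\max\Big\{1,\min\big\{\sqrt n,\ \max_i\sup|\ell_i'|\big\}\Big\}.$$

We measure the training error by the residual norm $\|\boldsymbol r\|_n$. Three losses serve as examples.

- For the squared loss, $\|\boldsymbol r\|_n^2=2L$ and $\Lambda=\sqrt n$.
- For the logistic loss, the misclassified fraction is at most $4\|\boldsymbol r\|_n^2$, and $\Lambda=1$.
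- A *clipped squared loss* with threshold $H\ge1$ satisfies (A3), equals $(y_i-f)^2/2$ when $|y_i-f|\le H$, and has $|\ell_i'|\le2H$. Here $\frac1n\sum_i\min\{(y_i-f(\boldsymbol x_i))^2,H^2\}\le\|\boldsymbol r\|_n^2$.

## 3 Warm-up: Linear Approximations

We first record what the network must do to improve on a linear fit. Let $e_{\rm lin}=\inf_{\boldsymbol\beta}\frac1n\sum_i\ell_i'(\langle\boldsymbol\beta,\boldsymbol x_i\rangle)^2$. Let $\mathcal G$ be the event that $\|W(0)\|_h\le2\tau$ and $\|f(X;W(0))\|_n\le1$. It has high probability for small $\tau$ (Lemma 8).

**Proposition 1.** *Given (A1-3), suppose that $|\ell_i'|\le\Lambda$ everywhere and put $b=e_{\rm lin}/\Lambda$. There is $c>0$ such that, if $\alpha\tau^2\le cb$, then on $\mathcal G$ reaching $\|\boldsymbol r\|_n^2\le e_{\rm lin}/2$ requires*

$$\|W(t)\|_h^2\ge cb/\alpha\qquad\text{and}\qquad t\ge cbh/\alpha .$$

*For gradient flow on the linearization of (1) at $W(0)$, it requires $t\ge cb^2h/(\alpha\tau)^2$.*

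When $\alpha\tau^2\ll b$, the weights must therefore grow far beyond their initial size. The source of this growth is visible in the Taylor expansion of $\phi$. For a frozen residual $\boldsymbol r$, a perturbation of a small neuron $j$ evolves under the matrix $a_j\phi''(0)M(\boldsymbol r)$. Both signs of $a_j$ occur, so each nonzero eigenvalue of $M(\boldsymbol r)$ gives $h/2$ unstable directions.

Turning this instability into a proof raises two difficulties. Earlier stages of training may have contracted the directions that later become unstable. Moreover, the true Hessian need not be close to this model in operator norm, since some neurons may be large and the residual reacts to the weights. The next section handles both.

## 4 Escaping Saddle Points without Noise

Let $\xi$ be a random vector, observed as $Y=\xi+\Sigma^{1/2}Z$ with $Z$ an independent standard Gaussian. A *replica* $\xi'$ is a conditionally independent copy of $\xi$ given $Y$. If $\xi$ lies on a random path, the whole path is resampled. The noise $Z$ appears only in the analysis.

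**Theorem 2 (Escape inequality).** *Let $(\xi_s)_{0\le s\le\Delta}$ be a random $C^1$ path in $\mathbb R^N$ with $\|\xi_s\|_2^2\le N$ and uniformly bounded velocity. Let $B$ be a deterministic symmetric matrix with at least $\theta N$ eigenvalues $\ge\lambda>0$. Suppose that for every $s$:*

*(E1) $\xi_s$ has a density bounded by $e^{DN}$.*

*(E2) For every $\eta>0$ and symmetric $A$ with $e^{-1}I\preceq A\preceq I$, the replica given $\xi_s+\eta AZ$ satisfies*

$$\Big|\mathbb E\big\langle\dot\xi_s-\dot\xi_s'-B(\xi_s-\xi_s'),\ (\eta A)^{-2}(\xi_s-\xi_s')\big\rangle\Big|\le\delta N .$$

*Then for every integer $K\ge1$,*

$$\Delta\Big[\lambda\Big(\theta-\frac{D+2}{K}\Big)-\|B\|_2e^{-2K}-2K\delta\Big]\le2K. \tag{3}$$

For small $\delta$, the path can thus remain near the saddle only for a time of order $D/(\lambda\theta^2)$, up to a logarithmic term.

The network (1) meets both conditions. For (E1), the Laplacians of positive and negative neurons cancel to leading order. The flow then nearly preserves volume, so $D\approx\log(1/\tau)$ over the whole time horizon. For (E2), the difference of two replicas is a difference of two Gaussian vectors. It cannot concentrate on a few neurons or samples, so the Hessian need only resemble the model on average.

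## 5 Nonlinear Model: Beyond the Linear Solution

### 5.1 Arbitrary Inputs

**Theorem 3.** *Given (A1-3), there is $C_*=C_*(C_0)$ such that the following holds. Let $\epsilon\in(0,1)$ and let $\chi$ be an integer with $\chi\ge C_*\max\{\Lambda/\epsilon,\ \log(1/\tau)\}$. Suppose that $hd\ge n\chi$ and*

$$\tau\le\chi^{-42},\qquad \chi^{126}\le\alpha\le\sqrt h . \tag{4}$$

*Put $T=\chi^{42}h/\alpha$. With probability at least $1-3e^{-\chi d}$ over the initialization,*

$$\|M(\boldsymbol r(t))\|_F\le\epsilon\sqrt d\quad\text{for all but an $\epsilon$-fraction of }t\in[0,T].$$

The exponents have not been optimized. To pass from $M(\boldsymbol r)$ to $\boldsymbol r$, define

$$\kappa^2=\min\Big\{1,\ \frac{1}{nd}\lambda_{\min}\big([\langle\boldsymbol x_i,\boldsymbol x_k\rangle^2]_{i,k\le n}\big)\Big\}.$$

This is positive exactly when the matrices $\boldsymbol x_i\boldsymbol x_i^\top$ are linearly independent.

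**Corollary 4 (Approximate interpolation).** *Given (A1-3) and $\kappa>0$, let $\epsilon\in(0,1)$ and let $\chi\ge C_*\max\{\Lambda/(\kappa\epsilon),\log(1/\tau)\}$ be an integer satisfying (4). With probability at least $1-3e^{-\chi d}$, we have $\|\boldsymbol r(t)\|_n\le\epsilon$ for all but an $\epsilon$-fraction of $t\in[0,T]$. For the squared loss, $L(W(t))\le\epsilon^2/2$ for all $t\ge T$.*

***Remark.*** There is no teacher model and no upper bound on $h$. The result covers mean-field scaling provided that $\alpha\ge\chi^{126}$.

### 5.2 Gaussian Inputs

We now take the inputs, scaling and initialization of Ba et al. (2020).

**Corollary 5.** *Given (A2), let $\boldsymbol x_i\overset{\text{i.i.d.}}\sim\mathcal N(0,I_d)$, $\alpha=\sqrt h$ and $\tau^2=h^{-1-\nu}$. The labels may depend arbitrarily on $X$, but the data are independent of $W(0)$ and $\|\boldsymbol y\|_n^2\le C_0$ with probability tending to one. For $\epsilon\in(0,1)$, the following hold with probability tending to one as $d\to\infty$. Here $C$ may also depend on $\nu,\gamma_1,c_1$.*

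*(a) Let $d/n\to\gamma_1\in(0,\infty)$. Use a clipped squared loss with threshold $H$, or the logistic loss with $H=1$. If $h\ge C(H/\epsilon)^{252}$, then $\|\boldsymbol r(t)\|_n\le\epsilon$ for all but an $\epsilon$-fraction of $t\in[0,T]$, for a deterministic*

$$T\le C\sqrt h\,\max\{H/\epsilon,\log h\}^{42}.$$

*(b) Let $c_1d\le n\le d^{2-c_1}$ for a fixed $c_1>0$. Use the squared loss and put $p=n/(\epsilon\sqrt d)$. If $h\ge Cp^{252}$, then $L(W(t))\le\epsilon^2/2$ for all $t\ge C\sqrt h\max\{p,\log h\}^{42}$.*

For fixed $H$ and $\epsilon$, part (a) needs only $O(n)$ parameters. Ba et al. (2020) suggested that the interpolation limit might lie at $h/n\to0$, outside their regime. Part (a) confirms this for approximate interpolation under these losses.

***Remark.*** When $h\asymp n$, part (a) allows $H=h^{1/300}$. The clipped and squared flows coincide until some $|y_i-f(\boldsymbol x_i)|$ exceeds $H$. So at proportional width, the squared-loss flow also reaches error $\epsilon$, unless it first creates a residual of polynomial size. We have not excluded this possibility.

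### 5.3 Comparing the Time Scales

Take a linear teacher with Gaussian noise of fixed positive variance, $\gamma_1<1$, and a fixed clipped squared loss. Then $e_{\rm lin}$ is bounded away from zero with high probability (Appendix B.5). For small fixed $\epsilon$ and large $h$, Proposition 1 and Corollary 5 give:

| Model | Time to reach training error $\epsilon$ |
|---|---|
| Linear predictor | never |
| Tangent kernel at initialization | at least $c\,h^{1+\nu}$ |
| Two-layer network | between $c\sqrt h$ and $C\sqrt h\log^{42}h$ |

Our time bound is therefore sharp up to logarithms. The network is faster than its own linearization, and its weights grow by a factor of at least $c\,h^{1/4+\nu/2}$.

The second stage can also improve the population risk.

**Corollary 6 (Learning quadratic classifiers).** *Given (A2), let $(\boldsymbol x_i,y_i)$ be i.i.d. with $\|\boldsymbol x\|_2\le1$ and $y\in\{\pm1\}$. Suppose that $y\,\boldsymbol x^\top\Omega\boldsymbol x\ge m>0$ almost surely, for some $\Omega$ with $\|\Omega\|_F\le1$. Use the logistic loss. Let $\epsilon\in(0,1)$, let $\chi\ge C\max\{\sqrt d/(m\epsilon),\log(1/\tau)\}$ be an integer satisfying (4), and suppose that*

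$$\alpha\tau^2\le1,\qquad n\ge\chi^{86}\log(nh),\qquad hd\ge n\chi .$$

*With probability at least $1-3e^{-\chi d}-1/n$, the test error $\mathbb P(yf(\boldsymbol x;W(t))\le0)$ is at most $\epsilon$ for all but an $\epsilon$-fraction of $t\in[0,\chi^{42}h/\alpha]$.*

This includes distributions invariant under $\boldsymbol x\mapsto-\boldsymbol x$, such as XOR, on which no predictor $\langle\boldsymbol\beta,\boldsymbol x\rangle$ beats chance.

## 6 Discussion and Future Works

Under our assumptions, the linear solution reached from vanishing initialization is an intermediate stage of training. Gradient flow leaves it and approximately fits arbitrary labels. Overparameterization helps through a mechanism different from kernel conditioning: the number of unstable directions grows with the width, while the balanced signs keep the loss of volume small.

Several restrictions remain. Our exponents are large, and we give no bound for discrete steps. The squared loss at proportional width is covered only through clipping. The condition $\kappa>0$ forces $n\le d(d+1)/2$. Assumption (A2) excludes ReLU, and also sigmoid, whose saddles are degenerate at the origin. Finally, the exact risk after fitting noise is open. Our results show that determining it requires following the flow at least to times of order $\sqrt h$.

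## References

J. Ba, M. A. Erdogdu, T. Suzuki, D. Wu, and T. Zhang. Generalization of two-layer neural networks: An asymptotic viewpoint. *ICLR*, 2020.

Y. Bai and J. D. Lee. Beyond linearization: On quadratic and higher-order approximation of wide neural networks. *ICLR*, 2020.

E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. *JMLR*, 2025.

E. Boursier, L. Pillaud-Vivien, and N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. *NeurIPS*, 2022.

Z. Chen, E. Vanden-Eijnden, and J. Bruna. On feature learning in neural networks with global convergence guarantees. *ICLR*, 2022.

L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

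S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.

S. S. Du, X. Zhai, B. Póczos, and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.

D. Duvenaud, D. Maclaurin, and R. Adams. Early stopping as nonparametric variational inference. *AISTATS*, 2016.

B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 2021.

D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

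H. Kantz and P. Grassberger. Repellers, semi-attractors, and long-lived chaotic transients. *Physica D*, 1985.

F. Ledrappier and L.-S. Young. The metric entropy of diffeomorphisms. *Annals of Mathematics*, 1985.

J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.

Y. Li, T. Ma, and H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. *COLT*, 2018.

S. Martin, G. Biroli, and F. Bach. High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. *arXiv:2601.10483*, 2026.

A. Montanari and P. Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. *arXiv:2502.21269*, 2025.

A. Montanari and Y. Zhong. The interpolation phase transition in neural networks: Memorization and generalization under lazy training. *Annals of Statistics*, 2022.

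E. Nichani, Y. Bai, and J. D. Lee. Identifying good directions to escape the NTK regime and efficiently learn low-degree plus sparse polynomials. *NeurIPS*, 2022.

S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization: Global convergence guarantees for training shallow neural networks. *IEEE J. Sel. Areas Inf. Theory*, 2020.

R. Petit, C. Poon, and G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. *arXiv:2605.10775*, 2026.

M. Soltanolkotabi, A. Javanmard, and J. D. Lee. Theoretical insights into the optimization landscape of over-parameterized shallow neural networks. *IEEE Trans. Inf. Theory*, 2019.

C. Zhang, S. Bengio, M. Hardt, B. Recht, and O. Vinyals. Understanding deep learning requires rethinking generalization. *ICLR*, 2017.

## A Background

### A.1 Rescaled Time

Put $s=\alpha t/h$ and $z_{ij}=\langle\boldsymbol x_i,\boldsymbol w_j\rangle$, and write $\operatorname{avg}$ for an average over the indicated indices. Then (2) becomes

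$$\dot{\boldsymbol w}_j=\boldsymbol v_j(W):=a_j\operatorname{avg}_i r_i\phi'(z_{ij})\boldsymbol x_i,\qquad \dot L=-\alpha\|v(W)\|_h^2 . \tag{5}$$

By Cauchy–Schwarz,

$$\alpha\|W_s-W_{s'}\|_h^2\le|s-s'|\,|L(W_s)-L(W_{s'})|. \tag{6}$$

The field $v$ is $C^1$, so by (6) the flow exists for all $s\ge0$. We often use the bound $\operatorname{avg}_{ij}z_{ij}^2\le C_0\|W\|_h^2$, which follows from (A1).

### A.2 Gaussian Smoothing

Let $\xi$ be bounded, let $Y=\xi+\Sigma^{1/2}Z$, and let $\xi'$ be a replica. The pairs $(\xi',Y)$ and $(\xi,Y)$ have the same law. Hence $Z'=\Sigma^{-1/2}(Y-\xi')$ is standard Gaussian and independent of $\xi'$, and

$$\xi-\xi'=\Sigma^{1/2}(Z'-Z). \tag{7}$$

Fix an orthonormal basis and take $\Sigma=\operatorname{diag}(e^{2u_l})$ for $\boldsymbol u\in\mathbb R^N$. Let $\mathcal H(\boldsymbol u)$ be the differential entropy of $Y$, and put

$$V_l(\boldsymbol u)=e^{-2u_l}\,\mathbb E\operatorname{Var}(\xi_l\mid Y).$$

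**Lemma 7.** *(a) We have $0\le V_l\le\min\{1,e^{-2u_l}\mathbb E\xi_l^2\}$, and $V_l$ is nondecreasing in $u_k$ for $k\ne l$.*

*(b) Along a bounded $C^1$ path with bounded velocity,*
$$\partial_s\mathcal H=\tfrac12\mathbb E\langle\dot\xi_s-\dot\xi_s',\Sigma^{-1}(\xi_s-\xi_s')\rangle.$$

*(c) We have $\partial\mathcal H/\partial u_l=1-V_l$.*

**Proof.** (a) Compare the conditional mean of $\xi_l$ with the estimators $Y_l$ and $0$. Increasing $u_k$ adds independent noise to $Y$, which cannot reduce the optimal estimation error.

(b) Let $\varphi$ be the density of $\Sigma^{1/2}Z$, so that $Y$ has density $p_s(y)=\mathbb E\varphi(y-\xi_s)$. Then

$$\partial_sp_s=-\nabla\cdot\mathbb E[\dot\xi_s\varphi(y-\xi_s)],\qquad \nabla\log p_s(Y)=\Sigma^{-1}(\mathbb E[\xi_s\mid Y]-Y).$$

Boundedness gives Gaussian tails and at most quadratic growth of $|\log p_s|$. We may therefore differentiate the entropy and integrate by parts:

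$$\partial_s\mathcal H=\mathbb E\langle\dot\xi_s,\Sigma^{-1}(Y-\mathbb E[\xi_s\mid Y])\rangle=\mathbb E\langle\dot\xi_s,\Sigma^{-1}(\xi_s-\xi_s')\rangle .$$

The second equality uses the independence of $Z$ from the path. Symmetrizing in the two replicas proves (b).

(c) This is the identity of Guo et al. (2005). Raising $u_l$ by $v$ has the same effect on $\mathcal H$ as replacing $\xi_l$ by $e^{-v}\xi_l$ and adding $v$. Apply (b) to this path. □

## B Proof of Main Results

### B.1 Proof of Proposition 1

Let $\boldsymbol\beta=\alpha\phi'(0)\operatorname{avg}_ja_j\boldsymbol w_j$. Since $\sum_ja_j=0$, Taylor's formula gives

$$\operatorname{avg}_i|f(\boldsymbol x_i)-\langle\boldsymbol\beta,\boldsymbol x_i\rangle|\le C\alpha\|W\|_h^2 .$$

Each $(\ell_i')^2$ is $2\Lambda$-Lipschitz. So $\|\boldsymbol r\|_n^2\le e_{\rm lin}/2$ forces the left side to be at least $b/4$, which proves the first bound. On $\mathcal G$, (6) and Lemma 8 give $\alpha\|W_s\|_h^2\le C(\alpha\tau^2+s)$. This proves the second.

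For the linearized model, the left side is at most $C\alpha(\tau^2+\tau\|W_s-W_0\|_h)$. Inequality (6) also holds for that model, so this is at most $C(\alpha\tau^2+\tau\sqrt{\alpha s})$. Hence $s\ge cb^2/(\alpha\tau^2)$. □

### B.2 Proof of Theorem 2

Work in an eigenbasis of $B$, with eigenvalues $b_l$. Let $\mathbf 1_+$ be the indicator vector of $\{l:b_l>0\}$. For $u\in\mathbb R$ define

$$\pi_s(u)=\mathcal H_s(u\mathbf 1-\mathbf 1_+)-\mathcal H_s(u\mathbf 1),\qquad g_s(u)=\sum_{b_l>0}b_lV_l(u\mathbf 1),$$

where all quantities refer to $\xi_s$. Lemma 7(a) and (c) give $-N\le\pi_s(u)\le0$.

**Step 1. A single scale.** We have $\frac12\mathbb E(\xi_l-\xi_l')^2=\mathbb E\operatorname{Var}(\xi_l\mid Y)$. Thus Lemma 7(b) and (E2), applied to both terms of $\pi_s(u)$, yield

$$\partial_s\pi_s(u)\ge\sum_lb_l\big[V_l(u\mathbf 1-\mathbf 1_+)-V_l(u\mathbf 1)\big]-\delta N .$$

Now use the monotonicity in Lemma 7(a). If $b_l\le0$, then $V_l(u\mathbf 1-\mathbf 1_+)\le V_l(u\mathbf 1)$, so the term is nonnegative. If $b_l>0$, then $V_l(u\mathbf 1-\mathbf 1_+)\ge V_l((u-1)\mathbf 1)$. Therefore

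$$\partial_s\pi_s(u)\ge g_s(u-1)-g_s(u)-\delta N. \tag{8}$$

**Step 2. Summing over scales.** Define the potential

$$\Phi_s=\frac1K\int_{-K}^0\sum_{k=1}^{2K}\pi_s(u+k)\,\mathrm du\ \in[-2KN,0].$$

The bounds (8) telescope:

$$\partial_s\Phi_s\ge\frac1K\int_{-K}^0\big[g_s(u)-g_s(u+2K)\big]\mathrm du-2K\delta N. \tag{9}$$

**Step 3. The coarse and fine ends.** For $u\ge-K$, Lemma 7(a) and $\|\xi_s\|_2^2\le N$ give $g_s(u+2K)\le\|B\|_2e^{-2K}N$.

At the fine end, the eigenvalue assumption gives

$$g_s(u)\ge\lambda\Big(\theta N-\sum_l\big(1-V_l(u\mathbf 1)\big)\Big).$$

By Lemma 7(c),

$$\int_{-K}^0\sum_l\big(1-V_l(u\mathbf 1)\big)\mathrm du=\mathcal H_s(\mathbf 0)-\mathcal H_s(-K\mathbf 1)\le\frac N2\log(4\pi e)+DN\le(D+2)N .$$

Here we used $\mathbb E\|\xi_s+Z\|_2^2\le2N$, and the fact that convolution preserves the density bound (E1).

By (9), $\partial_s\Phi_s$ is at least $N$ times the bracket in (3). Integrating over $[0,\Delta]$ and using $\Phi_\Delta-\Phi_0\le2KN$ completes the proof. □

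### B.3 Proof of Theorem 3

We take $C_*$ large enough to absorb the constants below. Set

$$S=\chi^{42},\qquad\Delta=\chi^7,\qquad\omega=\chi^{-13},\qquad\zeta=\chi^{-34}.$$

Time $t=T$ corresponds to $s=S$. On $\mathcal G$, Lemma 8 and (4) give, for all $s\le S$,

$$\|\boldsymbol r_s\|_n\le C_1,\qquad\|\boldsymbol r_s\|_\infty\le C_1\Lambda,\qquad\|W_s\|_h\le C/S. \tag{10}$$

Also $\alpha/h\le1/\alpha\le1/S$.

**Step 1. The residual is usually almost constant.** Divide $[0,S]$ into $\chi^{35}$ blocks $I_k=[k\Delta,(k+1)\Delta]$. Call $I_k$ *slow* if $k\ge1$ and the loss falls by at most $\zeta$ on $I_{k-1}\cup I_k$.

On $\mathcal G$ the total decrease is at most $C$. So the fraction of blocks that are not slow is at most $C/\chi\le\epsilon$. In a slow block, Lemma 10 gives

$$\|\boldsymbol r_s-\boldsymbol r_{s'}\|_n^2\le C\Lambda\Delta\zeta\le\omega^2\qquad(s,s'\in I_k).$$

It remains to exclude slow blocks containing a time with $\|M(\boldsymbol r_s)\|_F>\epsilon\sqrt d$.

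**Step 2. Fixing the residual.** Let $\mathcal R$ be a maximal $\omega$-separated subset, in $\|\cdot\|_n$, of

$$\{\boldsymbol q:\ \|\boldsymbol q\|_n\le C_1,\ \|\boldsymbol q\|_\infty\le C_1\Lambda,\ \|M(\boldsymbol q)\|_F\ge\epsilon\sqrt d\}.$$

Then $|\mathcal R|\le(C/\omega)^n$. On $\mathcal G$, the existence of such a slow block implies one of the events

$$\mathcal E_{k,\boldsymbol q}=\mathcal G\cap\{\|\boldsymbol r_s-\boldsymbol q\|_n\le2\omega\text{ for all }s\in I_k\},\qquad\boldsymbol q\in\mathcal R .$$

There are at most $\chi^{35}(C\chi^{13})^n\le e^{n\chi}\le e^N$ of these events. We claim that each has probability less than $e^{-2N}$.

**Step 3. Applying the escape inequality.** Suppose that $\mathbb P(\mathcal E_{k,\boldsymbol q})\ge e^{-2N}$, and condition on this event. Consider $\xi_s=\sqrt d\,\mathrm{vec}(W_s)$ for $s\in I_k$. By (10), its velocity is bounded and $\|\xi_s\|_2^2\le N$. Let $B$ be block diagonal with blocks $a_j\phi''(0)M(\boldsymbol q)$.

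*Spectrum.* By (A1), $\|M(\boldsymbol q)\|_2\le C\Lambda$. Eigenvalues of modulus below $\epsilon/2$ contribute at most $\epsilon^2d/4$ to $\|M(\boldsymbol q)\|_F^2$. So at least $c\epsilon^2d/\Lambda^2$ eigenvalues have modulus $\ge\epsilon/2$. Each gives $h/2$ positive eigenvalues of $B$. We may therefore take $\theta=\chi^{-2}$ and $\lambda=\chi^{-1}$, and we have $\|B\|_2\le\chi$.

*Condition (E1).* The conditional density of $\sqrt d\,\mathrm{vec}(W_0)$ is at most $e^{2N}\tau^{-N}$. The flow map is injective, and by Liouville's formula its Jacobian determinant is $\exp\int_0^s\operatorname{div}v$. By Lemma 9 and (10), this is at least $e^{-CN}$ on $\mathcal G$ for all $s\le S$. So (E1) holds with $D=\log(1/\tau)+C\le\chi-2$.

*Condition (E2).* By Lemma 11, it holds with

$$\delta=C\big(\sqrt{\omega+1/S}+\alpha/h\big)\le C\chi^{-13/2}.$$

Take $K=2\chi^3$. The bracket in (3) is at least

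$$\tfrac12\chi^{-3}-\chi e^{-4\chi^3}-C\chi^{-7/2}\ge\tfrac14\chi^{-3}.$$

Theorem 2 gives $\Delta\le16\chi^6$, contradicting $\Delta=\chi^7$. This proves the claim.

**Step 4. Putting things together.** By a union bound and Lemma 8, the failure probability is at most

$$e^{-N}+e^{-N/2}+e^{-cd/\tau^2}\le3e^{-\chi d}. \qquad\square$$

### B.4 Proof of Corollary 4

For every $\boldsymbol q$,

$$\|M(\boldsymbol q)\|_F^2=n^{-2}\sum_{i,k}q_iq_k\langle\boldsymbol x_i,\boldsymbol x_k\rangle^2\ge\kappa^2d\|\boldsymbol q\|_n^2 .$$

The least eigenvalue is at most a diagonal entry, so $n/d\le C_0^2/\kappa^2\le\chi^2$. Since $h\ge\chi^{252}$, the condition $hd\ge n\chi$ holds. Apply Theorem 3 with accuracy $\kappa\epsilon$. The last assertion follows because $L$ is nonincreasing. □

### B.5 Proof of Corollary 5

Standard Gaussian norm bounds give (A1), with a larger $C_0$, with probability tending to one.

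To bound $\kappa$ we use the degree-two case of Ghorbani et al. (2021, Proposition 3). It states that if $\boldsymbol u_1,\dots,\boldsymbol u_n$ are independent uniform unit vectors and $n\le d^{2-c_1}$, then the matrix

$$G_{ik}=\frac{d\langle\boldsymbol u_i,\boldsymbol u_k\rangle^2-1}{d-1}$$

satisfies $\mathbb E\|G-I\|_2\to0$. Take $\boldsymbol u_i=\boldsymbol x_i/\|\boldsymbol x_i\|_2$. We have $[\langle\boldsymbol u_i,\boldsymbol u_k\rangle^2]\succeq\frac{d-1}dG$ and $\min_i\|\boldsymbol x_i\|_2^2\ge d/2$ with probability tending to one. Hence $\kappa\ge c\min\{1,\sqrt{d/n}\}$.

Condition on the data and apply Corollary 4. In (a) take $\chi=\lceil C'\max\{H/\epsilon,\log h\}\rceil$, and in (b) take $\chi=\lceil C'\max\{p,\log h\}\rceil$, with $C'$ large. The width assumption gives $\chi^{252}\le h$. Since $\tau\le h^{-1/2}$, condition (4) holds. □

*The lower bound used in Section 5.3.* Let the noise variance be $\sigma^2>0$. If $e_{\rm lin}<\delta_0$, then some linear predictor has total squared error at most $\delta_0n$ on a set of at least $(1-\delta_0)n$ samples. On a fixed such set, the least total squared error is $\sigma^2$ times a chi-square variable. For small $\delta_0$, it has $k\ge(1-\gamma_1)n/2$ degrees of freedom, and the error is at most $\delta_0n$ with probability at most $(e\delta_0n/(\sigma^2k))^{k/2}$. For a small enough constant $\delta_0$, the union bound over at most $2^n$ sets tends to zero.

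### B.6 Proof of Corollary 6

Let $\varsigma(v)=1/(1+e^v)$, so that $r_i=y_i\varsigma(y_if(\boldsymbol x_i))$. The margin condition gives

$$m\operatorname{avg}_i\varsigma(y_if(\boldsymbol x_i))\le\operatorname{tr}(\Omega M(\boldsymbol r))\le\|M(\boldsymbol r)\|_F .$$

Apply Theorem 3 with accuracy $m\epsilon/(4\sqrt d)$. The empirical mean of $\varsigma(yf)$ is then at most $\epsilon/4$ at the stated times. Since $\mathbf 1\{yf\le0\}\le2\varsigma(yf)$, it suffices to bound the gap between population and empirical means by $\epsilon/4$.

By Taylor's formula,

$$f(\boldsymbol x)=\langle\boldsymbol\beta,\boldsymbol x\rangle+\frac\alpha h\sum_ja_j\|\boldsymbol w_j\|_2^2\,\psi_{\boldsymbol w_j}(\boldsymbol x),\qquad\psi_{\boldsymbol w}(\boldsymbol x)=\Big\langle\frac{\boldsymbol w}{\|\boldsymbol w\|_2},\boldsymbol x\Big\rangle^2\int_0^1(1-v)\phi''(v\langle\boldsymbol w,\boldsymbol x\rangle)\,\mathrm dv .$$

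On $\mathcal G$ and for $s\le S=\chi^{42}$, we have $\|\boldsymbol\beta\|_2\le C\alpha$. The coefficients of the $\psi_{\boldsymbol w_j}$ have total absolute value $\alpha\|W\|_h^2\le CS$.

We have $|\psi_{\boldsymbol w}|\le C\min\{1,1/\|\boldsymbol w\|_2\}$, and $\psi_{\boldsymbol w}$ is $C$-Lipschitz in the pair $(\boldsymbol w/\|\boldsymbol w\|_2,\boldsymbol w)$. This family therefore has a uniform $1/n$-net of log-size $Cd\log n$. Its absolute convex hull has Rademacher complexity at most $C\sqrt{d\log n/n}$.

For fixed $\boldsymbol\beta$, apply symmetrization, contraction and McDiarmid's inequality. Then take a union bound over a $1/n$-net of $\boldsymbol\beta$, which has log-size $Cd\log(nh)$. With probability at least $1-1/n$, the gap is uniformly at most

$$CS\sqrt{d\log(nh)/n}\le C\sqrt d/\chi\le\epsilon/4 . \qquad\square$$

## C Useful Lemmas

All lemmas in this section assume (A1-3).

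**Lemma 8 (A priori bounds).** *For $\tau\le c$, we have $\mathbb P(\mathcal G)\ge1-e^{-N/2}-e^{-cd/\tau^2}$. For any $\tau$, on $\mathcal G$ and for all $s\ge0$,*

$$L(W_s)\le C,\qquad\|\boldsymbol r_s\|_n\le C_1,\qquad\|\boldsymbol r_s\|_\infty\le C_1\Lambda,\qquad\|W_s\|_h\le2\tau+C\sqrt{s/\alpha},$$

*where $C_1$ depends only on $C_0$.*

**Proof.** Gaussian concentration gives $\mathbb P(\|W_0\|_h>2\tau)\le e^{-N/2}$. Since the signs are balanced, $f(\boldsymbol x_i;W_0)$ has mean zero and variance at most $C\alpha^2\tau^2/h\le C\tau^2$.

We also have $\|f(X;W)-f(X;W')\|_n\le C\alpha\|W-W'\|_h$. So $\|f(X;W_0)\|_n$ is a $C\tau/\sqrt d$-Lipschitz function of the standard Gaussian matrix $\sqrt dW_0/\tau$. Gaussian concentration gives the stated probability.

By (A3), $(\ell_i')^2\le2\ell_i$ and $\ell_i(v)\le2\ell_i(0)+v^2$. Hence $L(W_s)\le L(W_0)\le2C_0+1$ on $\mathcal G$, and $\|\boldsymbol r_s\|_n^2\le2L(W_s)$. The sup-norm bound follows from $\|\boldsymbol r\|_\infty\le\sqrt n\|\boldsymbol r\|_n$ and the definition of $\Lambda$. The last bound follows from (6). □

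**Lemma 9 (Volume).** *If $\|\boldsymbol r(W)\|_n\le C_1$, then $\operatorname{div}v(W)\ge-CN(\|W\|_h+\alpha/h)$.*

**Proof.** Differentiating (5),

$$\operatorname{div}v=h\operatorname{avg}_{ij}a_jr_i\phi''(z_{ij})\|\boldsymbol x_i\|_2^2-\alpha\operatorname{avg}_{ij}\ell_i''(f(\boldsymbol x_i))\,\phi'(z_{ij})^2\|\boldsymbol x_i\|_2^2 .$$

The second term has modulus at most $C\alpha d$. Since $\sum_ja_j=0$, we may replace $\phi''(z_{ij})$ by $\phi''(z_{ij})-\phi''(0)$ in the first. Its modulus is then at most $CN\operatorname{avg}_{ij}|r_iz_{ij}|\le CN\|W\|_h$. □

**Lemma 10 (Slow residuals).** *On $\mathcal G$, let $\Delta\ge1$ and suppose that the loss falls by at most $\zeta$ on $[s_0,s_0+2\Delta]$. Then $\|\boldsymbol r_s-\boldsymbol r_{s'}\|_n^2\le C\Lambda\Delta\zeta$ for all $s,s'\in[s_0+\Delta,s_0+2\Delta]$.*

**Proof.** By (5), some $s_1\in[s_0,s_0+\Delta]$ has $\alpha\|v(W_{s_1})\|_h^2\le\zeta/\Delta$. Fix $s\in[s_1,s_0+2\Delta]$ and put $E=W_s-W_{s_1}$. By (6), $\alpha\|E\|_h^2\le2\Delta\zeta$.

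A convex function with $1$-Lipschitz derivative satisfies

$$\tfrac12(\ell'(b)-\ell'(a))^2\le\ell(b)-\ell(a)-\ell'(a)(b-a).$$

Average this over the samples and use $L(W_s)\le L(W_{s_1})$. Expanding $f$ at $W_{s_1}$ then gives

$$\begin{aligned}\tfrac12\|\boldsymbol r_s-\boldsymbol r_{s_1}\|_n^2&\le\operatorname{avg}_ir_{s_1,i}\big(f(\boldsymbol x_i;W_s)-f(\boldsymbol x_i;W_{s_1})\big)\\&\le\alpha\|v(W_{s_1})\|_h\|E\|_h+C\|\boldsymbol r_{s_1}\|_\infty\,\alpha\|E\|_h^2\le C\Lambda\Delta\zeta .\end{aligned}$$

The triangle inequality completes the proof. □

**Lemma 11 (Linearization between replicas).** *Let $\omega,\rho\in(0,1]$ and $\|\boldsymbol q\|_n\le C_1$. Let $W$ be any random matrix with $\|W\|_h\le\rho$ and $\|\boldsymbol r(W)-\boldsymbol q\|_n\le2\omega$ almost surely. Let $B$ be block diagonal with blocks $a_j\phi''(0)M(\boldsymbol q)$. Then $\xi=\sqrt d\,\mathrm{vec}(W)$ and $\dot\xi=\sqrt d\,\mathrm{vec}(v(W))$ satisfy (E2) with*

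$$\delta=C\big(\sqrt{\omega+\rho}+\alpha/h\big).$$

**Proof.** Primes denote the replica, which obeys the same almost sure bounds. Writing $[\cdot]_j$ for the $j$-th block of $d$ coordinates, define

$$P_{ij}=\frac{\langle\boldsymbol x_i,[A(Z'-Z)]_j\rangle}{\sqrt d},\qquad Q_{ij}=\frac{\langle\boldsymbol x_i,[A^{-1}(Z'-Z)]_j\rangle}{\sqrt d}.$$

Each is a difference of two centered Gaussian variables of variance at most $C$. So their eighth moments are bounded, whatever the dependence between $Z$ and $Z'$.

By (7), $z_{ij}-z_{ij}'=\eta P_{ij}$. Write $\phi'(z_{ij})-\phi'(z'_{ij})=\bar\phi_{ij}\,\eta P_{ij}$, where $\bar\phi_{ij}$ is the mean of $\phi''$ between the two points. Substituting (5), the inner product in (E2) equals $N(T_1+T_2)$, where

$$T_1=\operatorname{avg}_{ij}a_je_{ij}P_{ij}Q_{ij},\qquad e_{ij}=r_i\bar\phi_{ij}-q_i\phi''(0),$$

$$T_2=\eta^{-1}\operatorname{avg}_i(r_i-r_i')\Gamma_i(Q),\qquad\Gamma_i(Q)=\operatorname{avg}_ja_j\phi'(z'_{ij})Q_{ij}.$$

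Below, $L^p$ norms average over both the randomness and the indices.

*The term $T_1$.* We have $\|e\|_{L^2}\le C$ and

$$|e_{ij}|\le C|r_i-q_i|+C|r_i|(|z_{ij}|+|z_{ij}'|),$$

so $\|e\|_{L^1}\le C(\omega+\rho)$. Hölder's inequality gives

$$\mathbb E|T_1|\le\|e\|_{L^1}^{1/2}\|e\|_{L^2}^{1/2}\|PQ\|_{L^4}\le C\sqrt{\omega+\rho}.$$

*The term $T_2$.* We first show that

$$\|\Gamma(Q)\|_{L^2}+\|\Gamma(P)\|_{L^2}\le C(h^{-1/2}+\eta). \tag{11}$$

Split $\Gamma_i(Q)$ into its parts linear in $Z'$ and in $Z$. The first is $\langle\boldsymbol g,A^{-1}Z'\rangle$, where $\boldsymbol g$ has blocks $a_j\phi'(z_{ij}')\boldsymbol x_i/(h\sqrt d)$. This vector is independent of $Z'$, and $\|\boldsymbol g\|_2^2\le C/h$. So the first part has $L^2$ norm at most $Ch^{-1/2}$.

In the second part, replace $\phi'(z'_{ij})$ by $\phi'(z_{ij})$. The two differ by at most $C\eta|P_{ij}|$, so this costs $C\eta$ in $L^2$. The new coefficients are independent of $Z$, and the same bound $Ch^{-1/2}$ applies. The argument for $P$ is identical, which proves (11).

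By Taylor's formula,

$$f(\boldsymbol x_i;W)-f(\boldsymbol x_i;W')=\alpha\eta\,\Gamma_i(P)+O\big(\alpha\eta^2\operatorname{avg}_jP_{ij}^2\big).$$

Since $\ell_i'$ is $1$-Lipschitz, (11) gives $\|r-r'\|_{L^2}\le C\alpha\eta(h^{-1/2}+\eta)$. By hypothesis we also have $\|r-r'\|_{L^2}\le4\omega$. Therefore

$$\mathbb E|T_2|\le C\,\frac{h^{-1/2}+\eta}{\eta}\,\min\big\{\alpha\eta(h^{-1/2}+\eta),\ \omega\big\}.$$

If $\eta\le h^{-1/2}$, the first entry of the minimum gives $C\alpha/h$. Otherwise the second gives $C\omega$. Adding the bounds on $T_1$ and $T_2$ proves the lemma. □
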